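\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\alg}{\mathcal}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defem}[1]{\textbf{#1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\End}{End}

\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}

\begin{document}

\begin{abstract}
A function of finite partitions of a standard nonatomic probability space
that is additive on independent partitions is known to be the sum of a
classical entropy and an integral of the information function. We show that
a doubly logarithmic error destroys this description. There is a continuous
function, additive up to $\log\log N$ on partitions with at most $N$ atoms,
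whose distance from all such sums on partitions with at most $n$ atoms is at
least $c\log n$ for infinitely many~$n$. This happens already when the atoms
have comparable measures. For such partitions the rate is sharp: an error
$o(\log\log N)$ forces a distance $o(\log n)$.
\end{abstract}

\title[Almost additive entropies of partitions]
{Almost additive entropies of partitions:\\ a $\log\log$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A symmetric function $H$ of finite probability vectors is an
\defem{additive entropy} if $H(p\otimes q)=H(p)+H(q)$. The entropies of
Hartley, Shannon and R\'enyi are the familiar examples, see~\cite{AD}. This
equation tolerates errors very well. Suppose that it holds only up to
$\log\log N$ for vectors of length at most $N$, $N\ge4$. (All logarithms are
to base~$2$.) Then on vectors of length at most $n$, $n\ge4$, the function
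lies within $2\log\log n$ of an exactly additive one. In the same way an
error $(\log N)^\theta$, $0<\theta<1$, leads to a distance
$O((\log n)^\theta)$. Both facts come from the limiting argument of
Hyers~\cite{Hy}, in the forms given to it by Aoki~\cite{Ao},
Rassias~\cite{Ra} and G\u{a}vru\c{t}a~\cite{Gv}.\footnote{Among power-type
errors this argument breaks down only at linear growth, which is where the
counterexamples of Gajda~\cite{Ga} and Ribe~\cite{Ri} are found. For the
stability of other equations of information theory see the survey~\cite{GM}.
For Cauchy's equation restricted to orthogonal pairs see~\cite{FS}.}

Paszkiewicz and Sobieszek~\cite{PS} let the entropy depend on the events
themselves. They call a real function $I$ of finite algebras of events in a
nonatomic probability space an \defem{additive partition entropy} if
\begin{equation}\label{eqn:add}
  I(\sigma(\alg A\cup\alg B))=I(\alg A)+I(\alg B)
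\end{equation}
for all independent $\alg A$ and $\alg B$. They prove that if such an $I$ is
continuous on algebras with two atoms, then
\begin{equation}\label{eqn:PS}
  I(\alg A)=H(P(A_1),\dots,P(A_n))+\sum_{i=1}^n\m(A_i)\log\tfrac1{P(A_i)},
\end{equation}
where $A_i$ are the atoms of $\alg A$, $H$ is an additive entropy and $\m$ is
a signed measure. Sobieszek~\cite{So} removed the continuity assumption by
allowing a finitely additive $\m$ whose values are additive maps $\R\to\R$.
A quantum version is given in~\cite{PS2}.

With regularity out of the way, it is natural to ask how much
equation~\eqref{eqn:add} itself can be relaxed. We know of no published
result on this question. One might expect the same answer as for vectors,
since the new term in~\eqref{eqn:PS} is linear in the information function.
In fact the distance can be exponentially larger than the error. Our main
result, for a standard nonatomic space, reads as follows.

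\begin{quote}
There is a continuous function $I$ that satisfies~\eqref{eqn:add} up to
$\log\log N$ whenever $\alg A$ and $\alg B$ have at most $N$ atoms, $N\ge4$,
and has the following property for infinitely many $n$. Every function of
shape~\eqref{eqn:PS}, even with a nonadditive $H$, differs from $I$ by at
least $c\log n$ on some algebra with at most $n$ atoms whose measures agree
up to a factor of~$2$. Here $c>0$ is an absolute constant.
\end{quote}

Thus the discrepancy is a fixed fraction of the Shannon entropy of the
algebra, and~\eqref{eqn:PS} fails even in the leading order. We also show
that no error of smaller order can do this. More generally, for an unbounded
concave $\psi$, an error $\psi(\log\log N)$ leads on these algebras to a
distance $O(\psi(\log n))$, and this order is attained along a sequence of
$n$'s. The lower bound is Theorem~\ref{thm:main} in Section~4 and the upper
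bound is Theorem~\ref{thm:upper} in Section~5.

The main difficulty is that the example has to be almost additive on
\emph{all} independent pairs, however they are placed in the space and
whatever multiplicative relations hold among the measures of their atoms.
The argument has three parts.

\begin{enumerate}[I.]
\item (Lemma~\ref{lem:surprise}, Section~3.) We read a real random variable
$U$ through $n$ successive noisy `digits' and record how surprising each
digit is. Adding an independent variable $W$ changes the surprise noticeably
at only a few digits. Their expected number is bounded in terms of the
entropy of $W$ alone.

\item (Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:local}, Sections~3
and~4.) We let each point of the space select one digit. We then measure the
surprise, at that digit, of the information function added to $k-1$
independent copies of itself. The resulting quantity is almost
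superadditive, and it is almost subadditive at the price of enlarging $k$.
Its average over about $\log n$ dyadic values of $k$ is almost additive.
However, it is about $\frac14\log n$ on one nearly uniform algebra and almost
zero on another with the same measures of atoms.

\item (Theorem~\ref{thm:upper}, Section~5.) In~\cite{PS} an exchange of mass
between two atoms is compensated by an auxiliary algebra with two atoms. For
the upper bound we compensate all exchanges at once, by an algebra with
exponentially many atoms.
\end{enumerate}

Part~I adapts a classical estimate from Bayesian sequence prediction
(cf.~\cite{Sl}). The use of long sums of independent copies in part~II was
suggested by the entropy increments of random walks of Kaimanovich and
Vershik~\cite{KV}. Part~III keeps the general plan of~\cite{PS} and~\cite{So},
which is to construct a cocycle $\Delta(V,W)$ and then a measure.

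\section{Basic notions and notation}

Fix a standard nonatomic probability space $(\Omega,\Sigma,P)$. Sets that
differ by a null set are identified; by \cite[Proposition~1]{PS} additive
partition entropies do not distinguish them. Let $\A$ be the family of finite
subalgebras of $\Sigma$, and let $\A_N$ consist of those with at most $N$
atoms. An algebra is \defem{balanced} if the measures of any two of its atoms
have ratio at most~$2$. The balanced members of $\A_n$ form the family~$\B_n$.

We write $\alg A\vee\alg B$ for $\sigma(\alg A\cup\alg B)$. If the two
algebras are independent, $\alg A\perp\alg B$, we also write
$\alg A\cdot\alg B$. The algebra $\alg A=\langle A_1,\dots,A_n\rangle$ with
atoms $A_i$ has the \defem{information function}
\[
  L(\alg A):=\sum_i\Big(\log\frac1{P(A_i)}\Big)1_{A_i},
\]
whose maximum is denoted by $L_{\max}(\alg A)$. We have
$L(\alg A\cdot\alg B)=L(\alg A)+L(\alg B)$. The Shannon entropy of an algebra
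or of a simple random variable is denoted by $\Ent$. Thus
$\Ent(L(\alg A))\le\Ent(\alg A)\le\log N$ for $\alg A\in\A_N$.

Let $\End(\R)$ be the group of additive maps $\R\to\R$. For a finitely
additive $\m\colon\Sigma\to\End(\R)$ vanishing on null sets put
\[
  \int\sum_ix_i1_{A_i}\,d\m:=\sum_i\m(A_i)(x_i),\qquad
  L_\m(\alg A):=\int L(\alg A)\,d\m .
\]
This integral is additive in the integrand. Real-valued $\m$ are a special
case.

\begin{dfn}
A function on $\A$ is \defem{decomposable} if it equals $F+L_\m$, where $\m$
is as above and $F$ depends only on the measures of atoms.
\end{dfn}

We ask for neither additivity nor regularity of $F$. By
\cite[Theorem~1]{So}, every additive partition entropy is decomposable, with
$F$ equal to $H_P(\alg A):=H(P(A_1),\dots,P(A_n))$ for an additive
entropy~$H$.

\begin{dfn}
The \defem{defect} of $I\colon\A\to\R$ at level $N$ is
\[
  \delta_N(I):=\sup\big\{|I(\alg A\cdot\alg B)-I(\alg A)-I(\alg B)|:
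  \alg A,\alg B\in\A_N,\ \alg A\perp\alg B\big\}.
\]
A \defem{gauge} is a concave, nondecreasing, unbounded function
$\psi\colon[0,\infty)\to[0,\infty)$. We call $I$ \defem{$\psi$-additive} if
$\delta_N(I)\le\psi(\log\log N)$ for all $N\ge4$.
\end{dfn}

The principal example of a gauge is $\psi(t)=t$. For every gauge,
$\psi(t)/t$ is nonincreasing, that is, $\psi(at)\le a\psi(t)$ for $a\ge1$.

We use the two notions of continuity from~\cite{PS}. Let $d(\alg A,\alg B)$
be the infimum of $P(K)$ over the sets $K$ such that $\alg A$ and $\alg B$
have the same trace on $\Omega\setminus K$. A function is
\defem{closed-domain continuous} if it is $d$-continuous on $\A$. It is
\defem{continuous} if it is $d$-continuous on each family of algebras with a
fixed number of atoms.

Hyers' argument will be needed in the following form.

\begin{lem}\label{lem:hyers}
Let $\psi$ be a gauge, and let $\kappa\ge2$ be a subadditive function on a
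commutative semigroup. If a real function $e$ on this semigroup satisfies
\[
  |e(x+y)-e(x)-e(y)|\le C\psi\big(\log\max(\kappa(x),\kappa(y))\big),
\]
then $\widehat e(x):=\lim_j2^{-j}e(2^jx)$ exists, is additive, and
$|e(x)-\widehat e(x)|\le2C\psi(\log\kappa(x))$.
\end{lem}

\begin{proof}
The terms with indices $j$ and $j+1$ differ by at most
$C2^{-j-1}(j+1)\psi(\log\kappa(x))$. Summation gives the limit and the
estimate. For additivity, apply the assumption to $2^jx$, $2^jy$ and divide
by~$2^j$.
\end{proof}

\begin{rmk}\label{rmk:classical}
If a $\psi$-additive function depends only on the measures of atoms, then
there is an additive entropy $H$ such that the function is within
$2\psi(\log\log n)$ of $H_P$ on $\A_n$, for all $n\ge4$.
\end{rmk}

Indeed, apply the lemma to probability vectors under $\otimes$, with
$\kappa(p)=\max(2,\log n)$ for a vector of length~$n$.

\section{Some auxiliary statements}

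Fix an integer $n\ge16$, real numbers $\theta_1,\dots,\theta_n$ and a
continuous probability density $g$ on the circle $\R/\mathbb Z$. Let
$\eta=(\eta_1,\dots,\eta_n)$ be independent variables with density $g$,
independent also of all the simple variables considered below. We think of
$\theta_zU+\eta_z\pmod 1$ as the $z$-th digit of a simple real variable $U$.
Put $\Phi_U(0):=1$ and
\[
  \Phi_U(z):=\sum_uP(U=u)\prod_{y\le z}g\big(\eta_y+\theta_y(U-u)\big)
  \qquad(1\le z\le n).
\]
This is the joint density of the first $z$ digits, evaluated at their actual
values. It is almost surely positive. The \defem{surprise} of $U$ at $z$ is
\[
  s_U(z):=\log\frac{g(\eta_z)\,\Phi_U(z-1)}{\Phi_U(z)} .
\]
It is a function of $(U,\eta)$, and this function is determined by the
distribution of $U$. The same $\eta$ is used for all $U$. For independent
$U,W$ define random subsets of $\{1,\dots,n\}$ by
\begin{align*}
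  \Gamma^+(U,W)&:=\{z:s_{U+W}(z)>s_U(z)+2\},\\
  \Gamma^-_t(U,W)&:=\{z:s_{U+W}(z)<s_U(z)-t\}.
\end{align*}

\begin{lem}\label{lem:surprise}
For independent simple variables $U,W$ and $t\ge2$ we have
\[
  \E|\Gamma^+(U,W)|\le4\Ent(W),\qquad
  \E|\Gamma^-_t(U,W)|\le4\cdot2^{-t}\Ent(W).
\]
In particular,
\begin{equation}\label{eqn:few}
  \sum_zP(s_W(z)>2)\le4\Ent(W).
\end{equation}
\end{lem}

\begin{proof}
Let $O_z=\theta_z(U+W)+\eta_z$. Let $a_z$ be the conditional density of $O_z$
given $W,O_1,\dots,O_{z-1}$, and let $b_z$ be its conditional density given
$O_1,\dots,O_{z-1}$ only. Then $a_z(O_z)=\Phi_U(z)/\Phi_U(z-1)$, and
$b_z(O_z)$ is the same quotient for $U+W$. Hence
\[
  s_{U+W}(z)-s_U(z)=\log\frac{a_z(O_z)}{b_z(O_z)} .
\]
By the chain rule, the expectations of these quantities add up to the mutual
information between $W$ and $(O_1,\dots,O_n)$, which is at most $\Ent(W)$.
Put $\rho_z:=\int(\sqrt{a_z}-\sqrt{b_z})^2$. The standard inequality
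$\rho_z\le\int a_z\log(a_z/b_z)$ now gives $\sum_z\E\rho_z\le\Ent(W)$.

If $a\ge4b\ge0$, then $a\le4(\sqrt a-\sqrt b)^2$. Therefore
\[
  \int_{\{a_z>4b_z\}}a_z\le4\rho_z,\qquad
  \int_{\{b_z>2^ta_z\}}a_z\le2^{-t}\int_{\{b_z>4a_z\}}b_z
  \le4\cdot2^{-t}\rho_z .
\]
The left-hand sides are the conditional probabilities that $z$ belongs to
the two sets, so it remains to take expectations and sum over $z$.
Inequality~\eqref{eqn:few} is the case $U=0$, since $s_0=0$.
\end{proof}

Fix now a variable $Z\colon\Omega\to\{1,\dots,n\}$ with $P(Z=z)\le2/n$ for
all~$z$.

\begin{lem}\label{lem:symmetry}
Let $Z_1,\dots,Z_k$ be independent copies of $Z$, and let $\Gamma$ be a
random subset of $\{1,\dots,n\}$ such that $P(Z_r\in\Gamma)$ does not depend
on $r$. Then
\[
  P(Z_1\in\Gamma)\le\frac{\E|\Gamma|}k+\frac kn .
\]
\end{lem}

\begin{proof}
The number of $r$ with $Z_r\in\Gamma$ is at most $|\Gamma|$ plus the number
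of pairs $r<r'$ with $Z_r=Z_{r'}$. The latter has expectation at most
$k^2/n$.
\end{proof}

Put $R:=\lfloor\frac14\log n\rfloor$ and $\tau(s):=\min(\max(s-2,0),R)$. The
function $\tau$ is nondecreasing and $1$-Lipschitz. For a simple variable $X$
on $\Omega$ take independent copies $(X_r,Z_r)$ of the pair $(X,Z)$, on an
auxiliary space, and define
\[
  j_k(X):=\E\,\tau\big(s_{X_1+\dots+X_k}(Z_1)\big)\in[0,R].
\]
The next lemma is the core of the construction. It assumes nothing about the
way in which $X$ and $Y$ depend on~$Z$.

\begin{lem}\label{lem:sandwich}
Let $X,Y$ be independent simple variables on $\Omega$ with entropies at most
$h$. For integers $k,M\ge1$ and any $t\ge2$ we have
\begin{align}
  j_k(X)+j_k(Y)&\le j_k(X+Y)+t
   +2R\Big(\frac{8h}{2^t}+\frac kn+\frac{6kh}{\sqrt n}\Big),
   \label{eqn:super}\\
  j_k(X+Y)&\le j_{Mk}(X)+j_{Mk}(Y)+t+2
   +R\Big(\frac{8Mh}{2^t}+\frac{8h}{\sqrt M}+\frac{3Mk}n\Big).
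   \label{eqn:sub}
\end{align}
\end{lem}

\begin{proof}
Take $Mk$ independent copies $(X_r,Y_r,Z_r)$ of $(X,Y,Z)$ and arrange them in
$M$ consecutive blocks of length $k$. Let $U_i$ and $V_i$ be the sums of the
$X_r$ and of the $Y_r$ over the $i$-th block. The $2M$ variables $U_i,V_i$
are independent and have entropies at most $kh$. A set determined by these
variables and $\eta$ is unchanged when the triples of the first block are
permuted, so Lemma~\ref{lem:symmetry} applies to it.

\textbf{I.} We prove~\eqref{eqn:super}. By Lemmas~\ref{lem:surprise}
and~\ref{lem:symmetry},
\[
  P\big(Z_1\in\Gamma_t^-(U_1,V_1)\cup\Gamma_t^-(V_1,U_1)\big)
  \le8h2^{-t}+k/n .
\]
Next, let $\alpha_z=P(s_{U_1}(z)>2\mid\eta)$ and
$\beta_z=P(s_{V_1}(z)>2\mid\eta)$. Given $\eta$, the two surprises at a fixed
$z$ are independent. So the conditional probability that $Z_1=z$ and both of
them exceed $2$ is at most
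\[
  \min(2/n,\alpha_z\beta_z)\le\sqrt{2\alpha_z\beta_z/n}
  \le(\alpha_z+\beta_z)/\sqrt{2n}.
\]
By~\eqref{eqn:few}, the probability that both $s_{U_1}(Z_1)$ and
$s_{V_1}(Z_1)$ exceed $2$ is thus at most $6kh/\sqrt n$. Outside the two
exceptional events we have, at the point $Z_1$,
\[
  \tau(s_{U_1})+\tau(s_{V_1})=\tau(\max(s_{U_1},s_{V_1}))
  \le\tau(s_{U_1+V_1})+t .
\]
The left-hand side never exceeds $2R$, and~\eqref{eqn:super} follows.

\textbf{II.} We prove~\eqref{eqn:sub}. Put $U=\sum_iU_i$, $V=\sum_iV_i$ and
\begin{gather*}
  G:=\Gamma_t^-(U_1+V_1,\,U-U_1)\cup\Gamma_t^-(U_1+V_1,\,V-V_1),\\
  E_i:=\Gamma^+(U,V_i)\quad(1\le i\le M),\qquad F:=\Gamma^+(V,U_1).
\end{gather*}
Outside $G\cup E_1$ we have $s_{U_1+V_1}\le s_{U+V_1}+t\le s_U+t+2$. In the
same way $s_{U_1+V_1}\le s_V+t+2$ outside $G\cup F$. Consequently
\begin{equation}\label{eqn:pointwise}
  \tau(s_{U_1+V_1})\le\tau(s_U)+\tau(s_V)+t+2
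  \qquad\text{outside }G\cup(E_1\cap F).
\end{equation}
Lemma~\ref{lem:surprise} gives $\E|G|\le8Mkh2^{-t}$, so
\begin{equation}\label{eqn:G}
  P(Z_1\in G)\le8Mh2^{-t}+k/n .
\end{equation}
It also gives $\E|E_i|,\E|F|\le4kh$. This is too weak for $E_1$ or $F$
separately, so we have to use the intersection. Let $K$ be the set of those
$z$ that belong to $E_i$ for more than $\sqrt M$ indices $i$. Then
$\E|K|\le4kh\sqrt M$. The set $K$ is unchanged by permutations within blocks
and by permutations of whole blocks. Hence Lemma~\ref{lem:symmetry} applies
to it with $Mk$ in place of $k$, and
\begin{equation}\label{eqn:K}
  P(Z_1\in K)\le4h/\sqrt M+Mk/n .
\end{equation}
On the other hand,
\[
  \sum_{i=1}^M|(E_i\cap F)\setminus K|\le\sqrt M\,|F| .
\]
Permuting $V_1,\dots,V_M$, while keeping $U_1,\dots,U_M$ and $\eta$ in place,
preserves the joint distribution of these variables. It permutes the sets
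$E_i$ and changes neither $F$ nor $K$. So all the terms on the left have the
same expectation, which is at most $4kh/\sqrt M$. By
Lemma~\ref{lem:symmetry},
\begin{equation}\label{eqn:EF}
  P\big(Z_1\in(E_1\cap F)\setminus K\big)\le4h/\sqrt M+k/n .
\end{equation}
Evaluate~\eqref{eqn:pointwise} at $Z_1$ and take expectations, using
\eqref{eqn:G}--\eqref{eqn:EF} and $0\le\tau\le R$.
\end{proof}

\section{The main result}

We now choose the data of the previous section. Let $\varepsilon=n^{-n-2}$,
\[
  e_z:=\varepsilon n^{z-1},\qquad\theta_z:=\frac1{\varepsilon n^z},\qquad
  P(Z=z)=2^{-c-e_z}\qquad(1\le z\le n),
\]
where $c$ is the normalising constant. Let $g$ vanish outside an arc of
length $n^{-n}/2$. Since $0<e_z\le n^{-3}$, the algebra $\alg Z:=\sigma(Z)$
is balanced, and so $P(Z=z)\le2/n$. Let $Z'$ be a copy of $Z$ on $\Omega$
independent of $Z$, and put $\alg Z':=\sigma(Z')$. Define
\[
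  J_n(\alg A):=\frac1R\sum_{i=0}^{R-1}j_{2^i}(L(\alg A))\in[0,R].
\]
Every index $k=2^i$ in this sum satisfies $k\le n^{1/4}$.

\begin{prn}\label{prn:defect}
The function $J_n$ is closed-domain continuous. If $\alg A\perp\alg B$ and
$\Ent(\alg A),\Ent(\alg B)\le h$, where $h\ge2$, then
\[
  |J_n(\alg A\cdot\alg B)-J_n(\alg A)-J_n(\alg B)|\le7\log(4h\log n).
\]
\end{prn}

\begin{proof}
If $d(\alg A_\nu,\alg A)\to0$, then $L(\alg A_\nu)\to L(\alg A)$ in
probability. The same holds for the corresponding sums $U_\nu$ and $U$ of $k$
copies, realised on $\Omega^k$. As $g$ is bounded and continuous,
$\Phi_{U_\nu}(z)\to\Phi_U(z)$ in mean. The limits are almost surely positive,
so the surprises converge in probability. Since $\tau$ is bounded and
continuous, $j_k(L(\alg A_\nu))\to j_k(L(\alg A))$.

Put $\ell=\lceil\log(hR)\rceil\ge1$. It is enough to bound the error by
$7\ell+21$, because $7\ell+21\le7\log(16hR)\le7\log(4h\log n)$. If
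$2\ell\ge R$, the trivial bound $2R$ suffices. Otherwise apply
Lemma~\ref{lem:sandwich} to $X=L(\alg A)$ and $Y=L(\alg B)$, with $M=4^\ell$,
$t=3\ell$ and $k=2^i$, $0\le i<R$. We have $hR\le2^\ell\le n^{1/8}$ and
$k,M\le n^{1/4}$, whence
\begin{align*}
  j_k(X)+j_k(Y)&\le j_k(X+Y)+3\ell+17,\\
  j_k(X+Y)&\le j_{Mk}(X)+j_{Mk}(Y)+3\ell+21 .
\end{align*}
Now average over $i$. Replacing $k$ by $Mk$ shifts the range of $i$ by
$2\ell$. As $0\le j_k\le R$, this raises each of the two averages by at
most~$2\ell$.
\end{proof}

\begin{prn}\label{prn:values}
For all sufficiently large $n$ the following hold.

\textbf{A.} If $\alg A$ has at most $n^{1/8}$ atoms, then
$J_n(\alg A)\le n^{-1/10}$.

\textbf{B.} $J_n(\alg Z)-J_n(\alg Z')\ge\frac14\log n-2$.
\end{prn}

\begin{proof}
In each case $X$ denotes the information function of the algebra in question,
and $U=X_1+\dots+X_k$ with $k\le n^{1/4}$.

\textbf{A.} Given $X_1$, the variable $Z_1$ is independent of $(U,\eta)$, so
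\[
  P(s_U(Z_1)>2)=\sum_{x,z}P(X=x,Z=z)\,P(s_U(z)>2\mid X_1=x).
\]
The values $x$ of probability less than $n^{-1/4}$ contribute at most
$n^{-1/8}$. For the other values $P(X=x,Z=z)\le2n^{-3/4}P(X=x)$, so
by~\eqref{eqn:few} they contribute at most
$8n^{-3/4}\Ent(U)\le n^{-1/2}\log n$. Hence
$j_k(X)\le R(n^{-1/8}+n^{-1/2}\log n)\le n^{-1/10}$.

\textbf{B.} For $\alg Z'$ the variable $Z_1$ is independent of $(U,\eta)$.
By~\eqref{eqn:few}, $P(s_U(Z_1)>2)\le8kn^{-1}\log n$, so
$J_n(\alg Z')\to0$.

For $\alg Z$ we have $U=kc+\varepsilon\sum_y\nu_yn^{y-1}$, where $\nu_y<n$ is
the number of $r$ with $Z_r=y$. Let $u$ be any possible value of $U$, with
counts $\nu'_y$. If the first $y$ counts of $U$ and $u$ agree, then
$\theta_y(U-u)$ is an integer. If they do not, its distance from the integers
is at least $n^{-n}$, and $g(\eta_y+\theta_y(U-u))=0$. It follows that
$2^{-s_U(z)}$ is the conditional probability of the observed value of $\nu_z$
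given $\nu_1,\dots,\nu_{z-1}$. When $\nu_z\ge1$, this is at most
\[
  k\,P(Z=z\mid Z\ge z)\le\frac{2k}{n-z+1},
\]
which does not exceed $2^{-R-2}$ if $n-z+1\ge8\sqrt n$. We always have
$\nu_{Z_1}\ge1$. Thus $\tau(s_U(Z_1))=R$ with probability at least
$1-16/\sqrt n$, and $J_n(\alg Z)\ge R-o(1)$.
\end{proof}

A decomposable function cannot separate $\alg Z$ from $\alg Z'$ unless it is
very large on algebras with two atoms.

\begin{prn}\label{prn:distance}
Let $I\colon\A\to\R$ satisfy $|I|\le b$ on $\B_2$. If $G$ is decomposable and
$|I-G|\le K$ on $\B_n$, then
\[
  I(\alg Z)-I(\alg Z')\le2K+(K+b)/n .
\]
\end{prn}

\begin{proof}
Write $G=F+L_\m$. Let $V,W$ be disjoint sets with $P(V)=P(W)\le1/3$, and let
$|\gamma|\le1$. There is an algebra $\langle A_1,A_2\rangle\in\B_2$ with
$V\subset A_1$, $W\subset A_2$ and $P(A_2)/P(A_1)=2^\gamma$. Exchanging $V$
and $W$ changes the value of $G$ by $(\m(W)-\m(V))(\gamma)$. This number is
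therefore at most $2(K+b)$ in absolute value. By additivity in $\gamma$, it
is at most $2(K+b)n^{-3}$ when $|\gamma|\le n^{-3}$.

The sets $C_{yz}=\{Z=y,\,Z'=z\}$ satisfy $P(C_{yz})=P(C_{zy})\le1/3$, and
\[
  G(\alg Z)-G(\alg Z')=\sum_{y<z}\big(\m(C_{yz})-\m(C_{zy})\big)(e_y-e_z).
\]
There are fewer than $n^2/2$ terms, so the sum is at most $(K+b)/n$.
\end{proof}

Taking $I=J_n$ and $b=1$, we obtain from the three propositions the finite
form of our result.

\begin{thm}\label{thm:local}
For every sufficiently large $n$ there is a closed-domain continuous function
$J_n\colon\A\to[0,\frac14\log n]$ such that
\begin{enumerate}
\item for every $h\ge2$ and all independent $\alg A,\alg B$ of Shannon
entropy at most~$h$,
\[
  |J_n(\alg A\cdot\alg B)-J_n(\alg A)-J_n(\alg B)|\le7\log(4h\log n);
\]
\item $\sup_{\B_n}|J_n-G|\ge\frac19\log n$ for every decomposable $G$.
\end{enumerate}
\end{thm}

It remains to combine the functions $J_n$ into one.

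\begin{thm}\label{thm:main}
For every gauge $\psi$ there are a nonnegative, continuous, $\psi$-additive
function $I$ and infinitely many $n$ such that
\[
  \sup_{\B_n}|I-G|\ge\tfrac1{600}\,\psi(\log n)
\]
for every decomposable $G$, in particular for every additive partition
entropy.
\end{thm}

\begin{proof}
Choose integers $n_i\ge2^8$, large enough for Proposition~\ref{prn:values},
so that with $w_i:=\psi(\log n_i)$ we have
\[
  n_{i+1}\ge2^{16n_i},\qquad w_{i+1}\ge10w_i,\qquad
  \sum_in_i^{-1/10}\le\tfrac12 .
\]
Put
\[
  I_0:=\sum_i\frac{w_i}{\log n_i}\,J_{n_i}.
\]
The $i$-th term takes values in $[0,w_i/4]$, and its coefficient is at most
$\psi(1)$. By Proposition~\ref{prn:values}A the series converges uniformly on
each $\A_N$. Hence $I_0$ is continuous. Also $I_0\le\psi(1)$ on $\A_2$.

Let $N\ge4$ and $u=\log\log N\ge1$. We estimate $\delta_N(I_0)$ by dividing
the terms into three groups. Those with $n_i\le\log N$ have $w_i\le\psi(u)$,
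and contribute at most $\sum w_i/2\le\psi(u)$. Those with $n_i\ge N^{16}$
contribute at most $2\psi(1)\sum n_i^{-1/10}\le\psi(u)$, by
Proposition~\ref{prn:values}A. At most one index satisfies
$\log N<n_i<N^{16}$. For this index, Proposition~\ref{prn:defect} with
$h=\log N$ gives
\[
  \delta_N(J_{n_i})\le7(6+2u)\le56u,
\]
while the coefficient is at most $\psi(u)/u$. Altogether
$\delta_N(I_0)\le58\psi(u)$, so $I:=I_0/58$ is $\psi$-additive.

Let $\alg Z_i,\alg Z_i'$ be the algebras constructed for $n_i$. On these
algebras the terms preceding the $i$-th one add up to at most $w_i/36$, and
those following it to at most $\psi(1)$. By Proposition~\ref{prn:values}B,
\[
  I_0(\alg Z_i)-I_0(\alg Z_i')\ge\big(\tfrac14-\tfrac1{36}-o(1)\big)w_i
  =\big(\tfrac29-o(1)\big)w_i .
\]
By Proposition~\ref{prn:distance}, the distance on $\B_{n_i}$ between $I_0$
and the linear space of decomposable functions is at least
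$(\frac19-o(1))w_i$. Since $9\cdot58<600$, the assertion holds for $n=n_i$
and all large~$i$.
\end{proof}

\section{The converse estimate}

In this section $\psi$ is a gauge and $I$ is a $\psi$-additive function, with
no regularity assumed. For an integer $\kappa\ge2$ we write
$x\approx_\kappa y$ if $|x-y|\le C\psi(\log\kappa)$ with an absolute constant
$C$. An algebra is \defem{$\kappa$-small} if it has at most $2^{\kappa^5}$
atoms. Thus $I(\alg A\cdot\alg B)\approx_\kappa I(\alg A)+I(\alg B)$ whenever
$\alg A$ and $\alg B$ are products of a bounded number of $\kappa$-small
algebras.

The \defem{complexity} $\kappa(f)$ of a simple function $f$ is the least
integer $\kappa\ge2$ for which there are
$\gamma_1,\dots,\gamma_\kappa\in[0,1]$, not necessarily distinct, such that
each value of $f$ has the form $\sum u_i\gamma_i$ with $u_i\in\{-1,0,1\}$.
Clearly $\kappa(f\pm f')\le\kappa(f)+\kappa(f')$. The number
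$\kappa(\alg A):=\kappa(L(\alg A))$ depends only on the measures of atoms,
and for an algebra with $n\ge2$ atoms
\begin{equation}\label{eqn:kappa}
  \log n\le L_{\max}(\alg A)\le\kappa(\alg A)\le n(1+L_{\max}(\alg A)).
\end{equation}

By an \defem{involution} we mean a measure-preserving map $T$ of $\Omega$
with $T^2=\mathrm{id}$. Because the space is standard, the set $S_T$ of
points moved by $T$ is a disjoint union $S_+\cup TS_+$. Also, any two
disjoint sets of equal measure are exchanged by an involution that moves no
other point. Put
\[
  D_T(\alg A):=I(T\alg A)-I(\alg A),\qquad
  \partial_T\alg A:=L(T\alg A)-L(\alg A).
\]
The function $f=\partial_T\alg A$ is \defem{odd}, that is, $f\circ T=-f$.

An involution can be \defem{cut into pieces} relative to a given algebra
$\alg C$, as follows. Intersect each atom of $\alg C\vee T\alg C$ with $S_+$
and with $\Omega\setminus S_T$, divide each intersection into $16$ equal
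parts, and carry the division over to $TS_+$. This yields a partition into
$T$-invariant sets $\Omega_1,\dots,\Omega_{16}$ of measure $1/16$,
independent of $\alg C$. The piece $T_i$ equals $T$ on $\Omega_i$ and the
identity elsewhere, so that $T=T_{16}\cdots T_1$.

We start with a version of \cite[Proposition~2]{PS} that treats all level
sets of $L$ simultaneously.

\begin{prn}\label{prn:equal}
If $\alg A,\alg A'\in\A_N$, $N\ge2$, and $L(\alg A)=L(\alg A')$, then
$|I(\alg A)-I(\alg A')|\le4\delta_{N^2}(I)$.
\end{prn}

\begin{proof}
Both algebras divide a level set of $L(\alg A)$ into the same number $r$ of
equal atoms, where $r\le N$ depends on the level. Number these atoms by
residues modulo $r$, and let $a$ be the number of the atom of $\alg A$.
Choose a variable $a''$ that is uniform on the residues modulo $r$
conditionally on $\alg A\vee\alg A'$. Let $\alg A''$ be generated by
$L(\alg A)$ and $a''$. Take $u$ uniform on $[0,1)$ and independent of all of
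these, and put
\[
  \beta:=\big((a''-a)\bmod r+u\big)/r .
\]
This variable is uniform on $[0,1)$ conditionally on $\alg A$, and also
conditionally on $\alg A''$. The events $\{\beta<i/j\}$, $1\le i\le j\le N$,
generate an algebra $\alg B\in\A_{N^2}$ that determines $a''-a$ on each level
set. Hence $\alg A\cdot\alg B=\alg A''\cdot\alg B$ and
$|I(\alg A)-I(\alg A'')|\le2\delta_{N^2}(I)$. The same argument applies to
$\alg A'$ and $\alg A''$.
\end{proof}

\begin{lem}\label{lem:realise}
Let $x_1,\dots,x_r$ lie in an interval of length $\Lambda$. There are a
constant $c$ and a probability vector divided into $r$ groups, such that the
entries in the $i$-th group equal $2^{-c-x_i}$ and have total mass
$q_i\ge1/(2r)$. Every entry is at least $2^{-\Lambda}/(2r)$.
\end{lem}

\begin{proof}
We may assume that $\min x_i=0$. Take $\lceil2^{x_i}\rceil$ copies of
$2^{-x_i}$. Their sum lies in $[1,2]$. Now normalise.
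\end{proof}

\begin{lem}\label{lem:compensate}
Let $T$ be an involution and $f$ an odd simple function with
$\kappa(f)\le\kappa$. Let $\alg C$ be an algebra with
$P(S_T\mid\alg C)\le\rho\le1/4$. There is a $\kappa$-small algebra $\alg B$
such that
\[
  \alg B\perp\alg C,\qquad\partial_T\alg B=f,\qquad
  P(S_T\mid\alg C\vee\alg B)\le4\rho .
\]
\end{lem}

\begin{proof}
On $S_+$ write $f=\sum u_i\gamma_i$, with a measurable
$u\colon S_+\to\{-1,0,1\}^\kappa$. Consider the boxes
$Q=\{0,\dots,4\kappa+1\}^\kappa$ and $Q^\circ=\{1,\dots,4\kappa\}^\kappa$,
for which $|Q|\le2|Q^\circ|$. Apply Lemma~\ref{lem:realise} to the numbers
$x_w=\sum w_i\gamma_i$, $w\in Q$. The groups have masses
$q_w\ge1/(4|Q^\circ|)$, and the number of entries is at most
$2|Q|\,2^{\kappa(4\kappa+1)}\le2^{\kappa^5}$.

On $S_+$ choose a variable $v$ that is uniform on $Q^\circ$ and independent
of $\alg C\vee T\alg C\vee\sigma(u)$. Extend it to $S_T$ by
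$v(T\omega):=v(\omega)+u(\omega)$, $\omega\in S_+$. For every atom $C$ of
$\alg C$ and every $w\in Q$,
\[
  P(C\cap S_T\cap\{v=w\})\le P(C\cap S_T)/|Q^\circ|\le4\rho\,q_wP(C).
\]
As $4\rho\le1$, we can extend $v$ to $\Omega$ in such a way that
$P(C\cap\{v=w\})=q_wP(C)$ for all $C$ and $w$. Divide each set $\{v=w\}$,
independently of $\alg C\vee\sigma(S_T)$, into atoms of measure $2^{-c-x_w}$.
These atoms generate an algebra $\alg B$ with the first and the third
property. Since $L(\alg B)=c+x_v$, we have $\partial_T\alg B=f$ on $S_+$.
Both sides are odd, so they agree everywhere.
\end{proof}

\begin{prn}\label{prn:three}
Let $T$ be an involution and let $\alg A_1,\alg A_2,\alg A_3$ be
$\kappa$-small. Suppose that $\partial_T\alg A_1$ and $\partial_T\alg A_2$
have complexity at most $\kappa$ and that their sum is $\partial_T\alg A_3$.
Then $D_T(\alg A_3)\approx_\kappa D_T(\alg A_1)+D_T(\alg A_2)$.
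\end{prn}

\begin{proof}
Let $\alg C=\alg A_1\vee\alg A_2\vee\alg A_3$, and assume first that
$P(S_T\mid\alg C)\le1/16$. Two applications of Lemma~\ref{lem:compensate}
give $\kappa$-small algebras $\alg B_1\perp\alg C$ and
$\alg B_2\perp\alg C\vee\alg B_1$ with
$\partial_T\alg B_i=-\partial_T\alg A_i$. Then $\partial_T$ vanishes on
$\alg A_1\cdot\alg B_1$, $\alg A_2\cdot\alg B_2$ and
$\alg A_3\cdot\alg B_1\cdot\alg B_2$. By Proposition~\ref{prn:equal},
$D_T\approx_\kappa0$ on these three algebras. As $T$ preserves independence,
\[
  D_T(\alg A_3)\approx_\kappa-D_T(\alg B_1)-D_T(\alg B_2)
  \approx_\kappa D_T(\alg A_1)+D_T(\alg A_2).
\]
In general, cut $T$ into pieces relative to $\alg C$ and put
$T^{(i)}=T_{i-1}\cdots T_1$. For every algebra $\alg A$,
\[
  D_T(\alg A)=\sum_{i=1}^{16}D_{T_i}(T^{(i)}\alg A),\qquad
  \partial_{T_i}(T^{(i)}\alg A)=1_{\Omega_i}\,\partial_T\alg A .
\]
Moreover $P(\Omega_i\mid T^{(i)}\alg C)=1/16$. So the first case applies to
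each of the $16$ terms.
\end{proof}

Call $T$ \defem{admissible} if $P(S_T)\le1/8$. Fix such a $T$. By
Lemma~\ref{lem:compensate} with trivial $\alg C$, every odd simple $f$ equals
$\partial_T\alg B_f$ for some $\kappa(f)$-small $\alg B_f$. By
Proposition~\ref{prn:three}, Lemma~\ref{lem:hyers} applies to
$f\mapsto D_T(\alg B_f)$. It yields an additive function $\Delta_T$ on odd
simple functions. Using Proposition~\ref{prn:three} once more, with a trivial
$\alg A_2$, we get
\begin{equation}\label{eqn:DeltaT}
  D_T(\alg A)\approx_\kappa\Delta_T(\partial_T\alg A)
  \qquad\text{if $\alg A$ is $\kappa$-small and
  $\kappa(\partial_T\alg A)\le\kappa$.}
\end{equation}

To join the functions $\Delta_T$ together we need a well-known fact.

\begin{lem}\label{lem:basis}
Finitely many positive reals $c_i$ can be written as combinations, with
nonnegative integer coefficients, of positive reals $b_1,\dots,b_s$ that are
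linearly independent over~$\mathbb Q$.
\end{lem}

\begin{proof}
Let $s$ be the dimension of the rational span of the $c_i$. The
$\mathbb Q$-linear maps from this span to $\R$ form a space $\R^s$, in which
the rational-valued maps are dense. The maps positive at all $c_i$ form an
open cone, which contains the inclusion map $\iota$. So
$\iota=\sum_{j\le s}b_j\phi_j$, with $b_j>0$ and rational-valued $\phi_j$
from the cone. Then $c_i=\sum_j\phi_j(c_i)b_j$, and the $b_j$ are independent
by a count of dimensions. It remains to clear denominators.
\end{proof}

\begin{prn}\label{prn:measure}
There is a finitely additive $\m\colon\Sigma\to\End(\R)$, vanishing on null
sets, such that $\Delta_T(f)=\int f\,d\m$ for every admissible $T$ and every
odd simple~$f$.
\end{prn}

\begin{proof}
\textbf{I.} Call $(V,W)$ a \emph{pair} if $V,W$ are disjoint and
$P(V)=P(W)\le1/16$. For a pair define $\Delta(V,W)\in\End(\R)$ by
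\[
  \Delta(V,W)(\gamma):=\Delta_T\big(\gamma(1_W-1_V)\big),
\]
where $T$ is admissible and $TV=W$. We check that the choice of $T$ does not
matter. Let $S\supset V$ be any set with $P(S)\le1/4$. By
Lemma~\ref{lem:realise} with $r=2$, there are algebras $\alg A_j$ with
\begin{equation}\label{eqn:Aj}
  L(\alg A_j)=c_j+2^j\gamma1_V\ \text{ on }S,\qquad
  L_{\max}(\alg A_j)\le2^j|\gamma|+2 .
\end{equation}
If $S_T\subset S$, then $\partial_T\alg A_j=2^j\gamma(1_W-1_V)$. We
apply~\eqref{eqn:DeltaT} with $\kappa=O(2^j)$, so that the error is $O(j)$,
and obtain
\begin{equation}\label{eqn:limit}
  \Delta_T\big(\gamma(1_W-1_V)\big)
  =\lim_j2^{-j}\big(I(T\alg A_j)-I(\alg A_j)\big).
\end{equation}
Given two choices $T$ and $T'$, take $S=S_T\cup S_{T'}$. Then
$L(T\alg A_j)=L(T'\alg A_j)$, and by Proposition~\ref{prn:equal} the two
limits agree.

\textbf{II.} The additivity of $\Delta_T$ now shows that
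$\Delta(W,V)=-\Delta(V,W)$, and that $\Delta(V,W)=\sum\Delta(V_i,W_i)$
whenever $V$ and $W$ are divided into parts with $P(V_i)=P(W_i)$. For
disjoint $U,V,W$ of the same measure, at most $1/16$, we also have
\begin{equation}\label{eqn:cocycle}
  \Delta(U,W)=\Delta(U,V)+\Delta(V,W).
\end{equation}
Indeed, let $T$, $T'$, $T''$ exchange $U$ with $V$, $V$ with $W$, and $U$
with $W$ respectively, moving no other point. Take $\alg A_j$ as
in~\eqref{eqn:Aj} for the set $U$ and $S=U\cup V\cup W$. Then $T\alg A_j$
satisfies~\eqref{eqn:Aj} for $V$, and $L(T'T\alg A_j)=L(T''\alg A_j)$.
So~\eqref{eqn:cocycle} follows from~\eqref{eqn:limit} and
Proposition~\ref{prn:equal}.

\textbf{III.} Suppose that finitely many pairs satisfy
$\sum_i(1_{W_i}-1_{V_i})=0$. We claim that $\sum_i\Delta(V_i,W_i)=0$. By
Lemma~\ref{lem:basis}, the algebra generated by these sets can be refined
into cells whose measures belong to a rationally independent set. Then $V_i$
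and $W_i$ contain equally many cells of each measure. By part~II we may
therefore assume that all $V_i,W_i$ are cells. By~\eqref{eqn:cocycle} there
is a function $\phi$ on these cells with $\Delta(V,W)=\phi(W)-\phi(V)$ for
cells of equal measure. Each cell occurs as often among the $V_i$ as among
the $W_i$, and the claim follows.

Thus $1_W-1_V\mapsto\Delta(V,W)$ defines a homomorphism on a subgroup of the
integer-valued simple functions. The group $\End(\R)$ is divisible, so the
homomorphism extends to all such functions. Let $\m(V)$ be its value at
$1_V$. If $T$ is admissible and $f$ is odd, then
$f=\sum_{\gamma>0}\gamma(1_{\{f=\gamma\}}-1_{\{f=-\gamma\}})$, and each term
involves a pair exchanged by $T$. Hence $\Delta_T(f)=\int f\,d\m$.
\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every
gauge $\psi$ and every $\psi$-additive $I$ there is an additive partition
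entropy $H_P+L_\m$, with $\End(\R)$-valued $\m$, such that for all $n\ge2$
and $\alg A\in\A_n$
\[
  |I(\alg A)-H_P(\alg A)-L_\m(\alg A)|
  \le C\,\psi\big(\log n+\log(1+L_{\max}(\alg A))\big).
\]
In particular the difference is at most $3C\psi(\log n)$ if all atoms have
measure at least $2^{-n}$, and so on~$\B_n$.
\end{thm}

\begin{proof}
Take $\m$ from Proposition~\ref{prn:measure} and put $\widetilde I=I-L_\m$.
Since $\kappa(\partial_T\alg A)\le2\kappa(\alg A)$, formulas
\eqref{eqn:kappa} and~\eqref{eqn:DeltaT} give
$\widetilde I(T\alg A)\approx_{\kappa(\alg A)}\widetilde I(\alg A)$ for every
admissible~$T$.

Let $\alg A=\langle A_i\rangle$ and $\alg A'$ have the same measures of
atoms. Choose $\alg B=\langle B_i\rangle$ independent of both, with
$P(B_i)=P(A_i)$. An involution that exchanges $A_i\cap B_j$ with
$A_j\cap B_i$ for all $i<j$ carries $\alg A$ to $\alg B$. Another one carries
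$\alg B$ to $\alg A'$. After cutting both into pieces we pass from $\alg A$
to $\alg A'$ by $32$ admissible involutions. Hence
$\widetilde I(\alg A')\approx_{\kappa(\alg A)}\widetilde I(\alg A)$.

For each unordered probability vector $p$ with positive entries choose an
algebra $\alg A_p$ with these measures of atoms, and put
$e(p)=\widetilde I(\alg A_p)$ and $\kappa(p)=\kappa(\alg A_p)$. Any two
vectors can be realised by independent algebras. So the previous paragraph
and the $\psi$-additivity of $\widetilde I$ give
\[
  e(p\otimes q)\approx_{\max(\kappa(p),\kappa(q))}e(p)+e(q).
\]
Lemma~\ref{lem:hyers} provides an additive entropy $H$ with
$\widetilde I(\alg A)\approx_{\kappa(\alg A)}H_P(\alg A)$. We conclude
by~\eqref{eqn:kappa}, noting that the trivial algebra has complexity~$2$.
\end{proof}

\begin{crr}
If the defects $\delta_N(I)$ of a function $I\colon\A\to\R$ are finite and
$\delta_N(I)=o(\log\log N)$, then $\sup_{\B_n}|I-G|=o(\log n)$ for some
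additive partition entropy $G$. If $o(\log\log N)$ is replaced by
$O(\log\log N)$, this is false even for continuous~$I$.
\end{crr}

\begin{proof}
Let $\psi_0$ be the infimum of all functions $at+b$, $a,b\ge0$, such that
$\delta_N(I)\le a\log\log N+b$ for all $N\ge4$. Then
$\psi(t)=\psi_0(t)+\sqrt t$ is a gauge, $\psi(t)=o(t)$, and
Theorem~\ref{thm:upper} applies. The second statement follows from
Theorem~\ref{thm:main} with $\psi(t)=t$.
\end{proof}

\section{Final remarks}

Remark~\ref{rmk:classical} and Theorems~\ref{thm:main} and~\ref{thm:upper}
show what it costs to let an entropy depend on events. On balanced algebras
with $n$ atoms, the worst distance from additivity is governed by the error
allowed at $2^n$ atoms, whereas for vectors the error allowed at $n$ atoms
suffices. In particular, since $\log\log N=O((\log N)^\theta)$, the
Aoki--Rassias estimate recalled in the Introduction fails for partition
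entropies for every $0<\theta<1$.

Theorem~\ref{thm:local} also shows that the very large auxiliary algebras of
Section~5 cannot be avoided. For $N\ge n$ it gives
$\delta_N(J_n)\le28\log\log N$. After rescaling we obtain the following.

\begin{crr}
Let $n$ be sufficiently large and $N\ge n$. Suppose that every closed-domain
continuous $I$ with $\delta_N(I)\le1$ lies, on $\B_n$, within $K$ of a
decomposable function. Then
\[
  K\ge\frac{\log n}{252\log\log N},\qquad\text{that is,}\qquad
  N\ge2^{\,n^{1/(252K)}} .
\]
\end{crr}

We do not know whether $\log n/\log\log N$ is the exact order of the best $K$
when $N$ is much smaller than $2^n$. Theorem~\ref{thm:upper} does not decide
this, because it assumes a bound on the defect at every level.

Finally, the term with $L_{\max}$ in Theorem~\ref{thm:upper} cannot in
general be omitted.

\begin{prn}
Let $\psi$ be a gauge with $\psi(t)=o(t)$. There is a $\psi$-additive $I$
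such that no decomposable $G$ and no constant $C$ satisfy
$\sup_{\A_n}|I-G|\le C\psi(\log n)$ for all $n\ge2$.
\end{prn}

\begin{proof}
Choose $t_i\ge2^{i+3}$ so that $w_i:=\psi(\log t_i)$ satisfies
$w_{i+1}\ge2w_i$. Note that $w_i\le\psi(1)\log t_i$. Take pairwise disjoint
sets $K_1,K_1',K_2,K_2',\dots$ with $P(K_i)=P(K_i')=2^{-t_i/2}$, and put
\[
  I(\alg A):=\sum_i\frac{w_i}{P(K_i)}\int_{K_i}\min(L(\alg A)/t_i,1)\,dP .
\]
Since $\sum w_i/t_i<\infty$, the series converges and
$I(\alg A)=o(L_{\max}(\alg A))$ as $L_{\max}(\alg A)\to\infty$. For
independent $\alg A,\alg B\in\A_N$ we have
$P(L(\alg A\cdot\alg B)>t_i)\le N^22^{-t_i}$. So the $i$-th term has defect
at most $w_i\min(1,N^22^{-t_i/2})$. Summing separately over $t_i\le8\log N$
and $t_i>8\log N$, we get
\[
  \delta_N(I)\le2\psi(3+\log\log N)+\sum_iw_i2^{-t_i/4}.
\]
Hence a positive multiple of $I$ is $\psi$-additive.

Suppose that $G=F+L_\m$ satisfies the estimate. Let $(V,W)$ be a pair, let
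$T$ exchange $V$ with $W$ and move no other point, and take $\alg A_j$
from~\eqref{eqn:Aj} with $S=V\cup W$. Then
\[
  2^j(\m(W)-\m(V))(\gamma)=G(T\alg A_j)-G(\alg A_j)=o(2^j),
\]
so $\m(V)=\m(W)$. It follows that $G$ takes the same value on
$\langle K_i,\Omega\setminus K_i\rangle$ and on
$\langle K_i',\Omega\setminus K_i'\rangle$. The values of $I$ on these two
algebras differ by $(\frac12-o(1))w_i$. Thus $I-G$ is unbounded on $\A_2$, a
contradiction.
\end{proof}

\end{document}
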